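# Smallest Volume First for Bursts of LLM Requests: A Tight Factor 2 at High Concurrency and the Exact Ratio in the Short-Output Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Serving a Large Language Model requires packing Key-Value caches, which grow with every generated token, into a fixed memory. Kong, Qi, Ye and Zhou proposed the Smallest Volume First (SVF) rule for this task. Suppose that all requests arrive together, have known output lengths, and each need at most a fraction $\alpha<1$ of the memory. They showed that the total latency of SVF is then at most $1+\frac{2}{1-\alpha}$ times the optimum.

Under the same assumptions we prove the bound $\frac{2}{1-\alpha}$. The high-concurrency constant ($\alpha\to0$) thus falls from 3 to **2**, which is tight for SVF. We also lower the bound at $\alpha=1/2$ from 5 to 3, and show that the worst-case ratio is $(1+o(1))/(1-\alpha)$ as $\alpha\to1$.

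When outputs are a vanishing fraction of the memory, we determine the worst-case ratio for **every** $\alpha$. It equals 2 up to $\alpha\approx0.484$, equals $1/(1-\alpha)$ from $\alpha=2/3$ on, and follows an explicit curve in between.

## 1 Introduction

Large Language Model (LLM) servers decode many requests at once, and their Key-Value (KV) caches compete for the same memory [1, 2]. During a traffic burst, the order of admission largely determines how long users wait. Jaillet et al. [3] turned this into a scheduling problem in which a running request gains one unit of memory per step.

For heterogeneous prompts, Wang, Ye and Zhou [4] gave a constant-factor approximation for this problem. Kong, Qi, Ye and Zhou [5] then showed that a much simpler rule does well. Their Smallest Volume First (SVF) policy admits requests in order of memory–time volume. If each request of the burst needs at most a fraction $\alpha$ of the memory, SVF has ratio at most $1+\frac2{1-\alpha}$, which tends to 3 as $\alpha\to0$. Feng et al. [6] obtained the same limit concurrently. *Appendix A reviews further work and the origin of the tools we use.*

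The bound of [5] adds up three losses. Cache growth costs a factor 2, a blocked request may leave a fraction $\alpha$ of the memory unused, and decoding time is charged as one more copy of the optimum. We show that no instance suffers all three in full. Our results concern bursts with known output lengths:

- **A Tight Constant at High Concurrency:** For every $\alpha<1$, SVF has ratio at most $\frac2{1-\alpha}$. Prompts may differ and the burst may have any size. The limit 2 as $\alpha\to0$ is tight.

- **Sharper Bounds for Large Requests:** The ratio is at most 3 for $\alpha\le1/2$. As $\alpha\to1$ we halve the leading term of the earlier bound and give a matching example.

- **The Exact Ratio in the Short-Output Limit:** If outputs are also at most a fraction $\omega$ of the memory, the worst-case ratio lies between $\rho(\alpha)$ and $\rho(\alpha)(1+3\sqrt\omega)^2$, for an explicit function $\rho$.

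## 2 Method

### 2.1 Preliminaries

**Requests.** Request $j$ has a prompt length $s_j$ and an output length $o_j$, both positive integers. It holds $s_j+a$ units of memory while producing its $a$-th token. Its *peak* and *volume* are
$$p_j=s_j+o_j,\qquad v_j=s_jo_j+\tfrac12o_j(o_j+1).$$
In particular $p_jo_j\le2v_j$ and $o_j\le\sqrt{2v_j}$.

### 2.2 Algorithm

**Smallest Volume First.** We study the rule analyzed in [5], unchanged. Number the requests so that $v_1\le\dots\le v_n$, breaking ties arbitrarily. At each integer time, SVF tests the first waiting request. It admits the request if, together with those already started, it would respect the memory limit in every future step. Testing continues down the list and stops at the first failure. Hence start times are nondecreasing along the list.

## 3 Theoretical Guarantees

### 3.1 Problem Formulation

We use the burst model of [3, 5]. All requests are available at time 0 and the memory has size $M$. A schedule gives request $j$ an integer start time $S_j\ge0$. The request then runs without interruption until $C_j=S_j+o_j$. The schedule is feasible if
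$$\sum_{j:\ S_j<t\le C_j}(s_j+t-S_j)\le M\qquad\text{for every integer }t.$$
Its total end-to-end latency is $\mathrm{TEL}=\sum_jC_j$. From now on $S_j,C_j$ refer to SVF, and $S_j^*,C_j^*$ to an optimal schedule OPT.

Let $\mathrm{AR}(\alpha,\omega)$ be the supremum of $\mathrm{TEL(SVF)}/\mathrm{TEL(OPT)}$ over all $M$ and all instances with $p_j\le\alpha M$ and $o_j\le\omega M$ for every $j$. Let $\mathrm{AR}(\alpha)$ be the same supremum without the condition on outputs.

### 3.2 Prefix Decomposition and Memory Profiles

For $z>0$ let $J(z)=\{j:v_j\le z\}$ and $V(z)=\sum_{j\in J(z)}v_j$. Each $J(z)$ is a prefix of the SVF list. For any numbers $f_j$,
$$\sum_jf_j=\int_0^\infty\Big(\sum_{j\in J(z)}v_jf_j\Big)\frac{dz}{z^2}.\tag{1}$$
We may therefore compare volume-weighted completion times one prefix at a time. With $\|F\|^2=\int_0^\infty F(z)^2z^{-2}dz$, we have
$$\|V\|^2=\sum_{i,j}\min\{v_i,v_j\}=2\sum_j\Big(\sum_{i<j}v_i+\frac{v_j}2\Big).\tag{2}$$

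Put $\sigma_j=s_j+\frac12$. The *profile* of request $j$ at real age $a\in[0,o_j]$ is $\mu_j(a)=\sigma_j+a$. Its average over each step is the true memory use, so it integrates to $v_j$. For $\theta\ge0$ define
$$\Gamma_j(\theta)=\int_0^{o_j}\big(o_j-\min\{a,\theta\}\big)\mu_j(a)\,da .$$
This function is nonincreasing in $\theta$, and
$$\Gamma_j(\theta)\ \ge\ \gamma_j:=\Gamma_j(o_j)=\frac{\sigma_jo_j^2}2+\frac{o_j^3}6\ \ge\ \frac{v_jo_j}3.\tag{3}$$

### 3.3 Worst-Case Bounds under Burst Arrivals

Our lower bound counts queuing and decoding in one inequality. It is proved in Appendix B.1.

**Proposition 3.1 (Lower Bound of OPT).** *For all $z>0$ and $\theta\ge0$,*
$$\sum_{j\in J(z)}v_jC_j^*\ \ge\ \theta V(z)-\frac{M\theta^2}2+\sum_{j\in J(z)}\Gamma_j(\theta).\tag{4}$$
*Consequently,*
$$\mathrm{TEL(OPT)}\ \ge\ \frac{\|V\|^2}{2M}+\frac13\sum_jo_j.\tag{5}$$

The first theorem has the same hypotheses as the main theorem of [5].

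**Theorem 3.2 (Worst-case Bound of SVF).** *Under burst arrivals with $p_j\le\alpha M$ and $0<\alpha<1$,*
$$\frac{\mathrm{TEL(SVF)}}{\mathrm{TEL(OPT)}}\le\frac2{1-\alpha}.$$
*The ratio is also at most $3$ if $\alpha\le\frac12$, and at most $\max\Big\{4,\ \frac1{1-\alpha}+\frac1{\sqrt{2(1-\alpha)}}\Big\}$ if $\alpha>\frac12$.*

*Proof Sketch.* A failed admission test points to a future step at which memory would overflow. Jumping to that step and repeating cuts time into *blocking windows*. Certain requests run through a whole window and hold more than $(1-\alpha)M$ at its end.

If these requests grow little, the window uses memory well. If they grow a lot, utilization may halve, but they then spend much time decoding, and (4) charges OPT for that as well. The resulting slack pays for the requests still running at the end of each prefix. The last two bounds come from letting a blocked request pay for the first part of its own wait. Appendices B.2 and B.3 give the full proof. ∎

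To state the exact ratio, define for $R\ge2$
$$\zeta(R)=\min\Big\{1,\Big(\frac{3(R-1)}{2R}\Big)^{1/3}\Big\},\qquad\Phi(R)=R\,\zeta(R)^2\big(2-\zeta(R)^2\big).$$
The function $\Phi$ is continuous and strictly increasing, and $\Phi(2)=1.9390\ldots$. Also $\Phi(R)\le R$, with equality exactly when $R\ge3$. Set
$$\rho(\alpha)=\min\Big\{R\ge2:\ \Phi(R)\ge\frac1{1-\alpha}\Big\},\qquad\alpha_0=1-\frac1{\Phi(2)}=0.4842\ldots$$
Then $\rho(\alpha)=2$ for $\alpha\le\alpha_0$ and $\rho(\alpha)=\frac1{1-\alpha}$ for $\alpha\ge\frac23$. In between, $\rho(\alpha)$ exceeds both values.

**Theorem 3.3 (Exact Ratio in the Short-Output Limit).** *Under burst arrivals, for all $0<\alpha<1$ and $\omega>0$,*
$$\rho(\alpha)\ \le\ \mathrm{AR}(\alpha,\omega)\ \le\ \rho(\alpha)\,(1+3\sqrt\omega)^2.$$
*The lower bound holds for every tie-breaking rule.*

*Proof Sketch.* For the upper bound we add fictitious memory to windows that suffer from both growth and a large blocked request. Short outputs make the added amount small. For the lower bound, identical requests give ratio 2. When $\alpha>\alpha_0$, we first hold utilization at $1-\alpha$ with one-token requests that have huge prompts, and then finish with long requests that have tiny prompts. Appendix B.4 gives the full proof. ∎

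Since $\mathrm{AR}(\alpha)\ge\rho(\alpha)$, the two theorems give the following.

**Corollary 3.4 (Extreme regimes).** *With no extra condition on outputs, $\mathrm{AR}(\alpha)\to2$ as $\alpha\to0$, and $(1-\alpha)\mathrm{AR}(\alpha)\to1$ as $\alpha\to1$.*

**Corollary 3.5 (Half capacity).** *$\mathrm{AR}(\frac12)\le3$, and $\mathrm{AR}(\frac12,\omega)\to\rho(\frac12)\approx2.053$ as $\omega\to0$.*

**Table 1.** Bounds on the worst-case ratio of SVF (rounded).

| $\alpha$ | $\to0$ | $1/100$ | $1/10$ | $1/4$ | $1/2$ | $2/3$ | $9/10$ |
|---|---|---|---|---|---|---|---|
| Upper bound of [5] | 3 | 3.02 | 3.22 | 3.67 | 5 | 7 | 21 |
| Theorem 3.2 | **2** | **2.02** | **2.22** | **2.67** | **3** | **4.22** | **12.24** |
| Lower bound $\rho(\alpha)$, exact as $\omega\to0$ | 2 | 2 | 2 | 2 | 2.053 | 3 | 10 |

**Remark.** A small $\omega$ does not restrict prompts. It describes long-context workloads, in which one document may fill much of the cache while answers are short. In this limit, allowing a prompt to take 48% of the memory leaves the worst case of SVF at 2.

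## 4 Conclusion

For bursts with known output lengths, the worst-case ratio of SVF tends to 2 at high concurrency, and to $\rho(\alpha)$ when outputs are short. Beating the factor 2 therefore requires a different scheduling rule. The exact value of $\mathrm{AR}(\alpha)$ at a fixed $\alpha$, where outputs may be comparable to $M$, remains open. We have not treated prediction errors or arrivals over time.

## A Related Works

**KV-cache scheduling.** The model and the look-ahead admission test come from [3]. For heterogeneous prompts, [4] obtained the factor 48, later improved there to 40. The closest work is [5], from which we take SVF and the idea of reading a failed admission as a certificate of processed volume.

Besides the limit 3, Feng et al. [6] give a different algorithm with ratio 16 on all instances, so it has a better guarantee than SVF when $\alpha$ is close to 1. They also show that no single priority rule has a constant ratio on all instances.

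The preprint [8] adapts the certificate of [5] to outputs of length at most $L$. It lowers the volume coefficient from 2 to $2-\frac4{L+3}$, in a completion-time bound with an additive term $L$. Such a term is negligible under a very large backlog, whereas our bounds hold for every burst size. The gap between lockstep and staggered execution of identical requests is studied in [7], and we claim no novelty for our example with ratio 2.

**Classical completion-time scheduling.** Volume-ordered list scheduling with constant demands is studied in [9, 10]. Proposition 3.1 adapts the Eastman–Even–Isaacs and mean-busy-time bounds [11, 12] to growing demands. Identity (1) is the standard reduction to equal weight-to-size ratios used for the Kawaguchi–Kyan bound [13, 14]. Our second example borrows the shape of their worst case, with many short jobs followed by long ones. Unlike in those proofs, we do not establish the target ratio on each prefix separately: Lemma B.2 moves slack between prefixes.

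## B Detailed Proofs for Burst Arrival Scenario

### B.1 Proof of Proposition 3.1

Let $m(t)$ be the sum of the profiles of the requests of $J(z)$ running at real time $t$ in OPT. Let $P(t)=\int_0^tm$. Feasibility gives $P(t)\le Mt$ at integers. Since $P$ is convex between consecutive integers, this holds for all $t\ge0$. Hence
$$\int_0^\infty(\theta-t)^+m(t)\,dt=\int_0^\theta P(t)\,dt\le\frac{M\theta^2}2.$$

For every age $a$ we have $S_j^*\ge(\theta-a)^+-(\theta-S_j^*-a)^+$, and so
$$C_j^*\ge\theta+\big(o_j-\min\{a,\theta\}\big)-(\theta-S_j^*-a)^+.$$
Multiplying by $\mu_j(a)$, integrating over $[0,o_j]$ and summing over $J(z)$ gives (4). For (5), take $\theta=V(z)/M$ and apply (3) and (1). ∎

### B.2 The Window Certificate

#### B.2.1 Blocking Windows

Put $t_0=0$. Suppose a request is still waiting after the admissions at time $t_k$. Call the first such request the *head* $h_k$. The started requests are feasible on their own, so the test for $h_k$ failed at a step in which $h_k$ would be running. Choose one such step, and let it end at $t_{k+1}=t_k+\Delta_k$. Then $1\le\Delta_k\le o_{h_k}$.

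We call $I_k=[t_k,t_{k+1}]$ *window* $k$. Its *witnesses* are the requests in
$$A_k=\{i:\ S_i\le t_k,\ C_i\ge t_{k+1}\}.$$
All of them precede $h_k$ in the list. The construction stops at the first $t_k$ at which no request is left waiting.

For $i\in A_k$ put $x_{ik}=s_i+t_k-S_i$, and define
$$y_k=\sum_{i\in A_k}(x_{ik}+\Delta_k),\qquad g_k=|A_k|\Delta_k,\qquad q_k=s_{h_k}+\Delta_k,\qquad u_k=y_k-\frac{g_k}2.$$
Thus the witnesses grow by $g_k$ during the window and hold $y_k$ at its end, when the head would need $q_k$. We have
$$y_k+q_k>M,\qquad g_k\le y_k\le M,\qquad q_k\le\alpha M,\qquad q_k\Delta_k\le2v_{h_k}.\tag{6}$$
In particular $A_k\neq\emptyset$. The total profile of the witnesses has average at least $u_k$ over $I_k$.

#### B.2.2 Algorithm Upper Bound

Fix $R\ge2$ and write $\zeta=\zeta(R)$, $b=1/\Phi(R)$ and $\kappa=R(1-\zeta^2)$. The definitions give
$$b<0.52,\qquad bR\ge1,\qquad bR^2-R=b\kappa^2.\tag{7}$$

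**Lemma B.1.** *For every $j$ and $\theta>0$, we have $R\,\Gamma_j(\theta)\ge v_j\big(o_j-\min\{\kappa\theta,\ o_j/3\}\big)$.*

*Proof.* Drop the index $j$. By (3), $R\Gamma(\theta)\ge\frac23vo$, and $R\Gamma(\theta)\ge vo$ if $R\ge3$. It remains to show $o-R\Gamma(\theta)/v\le\kappa\theta$ when $R<3$. In that case $R-1=\frac23R\zeta^3$.

The share of the volume at ages above $a$ is $1-\frac{a(\sigma+a/2)}{o(\sigma+o/2)}\le1-\frac{a^2}{o^2}$. Therefore
$$o-\frac{R\Gamma(\theta)}v\le F(o):=R\int_0^{\min\{\theta,o\}}\Big(1-\frac{a^2}{o^2}\Big)da-(R-1)o.$$
For real $o\ge\theta$, the AM–GM inequality gives
$$F(o)=R\theta-\frac R3\Big(\frac{\theta^3}{o^2}+\zeta^3o+\zeta^3o\Big)\le R\theta-R\zeta^2\theta=\kappa\theta.$$
For $o\le\theta$, we have $F(o)=(1-R/3)o\le F(\theta)\le\kappa\theta$. ∎

In the next lemma, $B$ is an effective capacity and $w_k$ is fictitious memory added to window $k$.

**Lemma B.2 (Window Certificate).** *Let $0<B\le M$ and $\delta\ge0$. Call window $k$ steep if $g_k>2(1-b)B$, and flat otherwise. Suppose numbers $w_k\ge0$ satisfy*
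$$u_k+w_k\ge bB\ \text{ on flat windows},\qquad u_k+w_k\ge B/2\ \text{ on steep windows}.$$
*Suppose also that $X(z)=\sum_{k:\,v_{h_k}\le z}w_k\Delta_k$ satisfies $\|X\|\le\delta\|V\|$. Then*
$$\mathrm{TEL(SVF)}\le\frac MB\,R\,(1+\delta)^2\,\mathrm{TEL(OPT)}.$$

*Proof.* Let $\tau_j$ be the total length of the steep windows in which $j$ is a witness. In Steps 1–3 we fix $z$ with $J=J(z)\ne\emptyset$, and write $V=V(z)$, $X=X(z)$ and $d=\sqrt{2z}$. Every $j\in J$ has $o_j\le d$.

**Step 1: Choice of Parameters.** Define
$$\pi(r)=B\min\Big\{br,\ \frac r2+\frac d{25}\Big\},\qquad\Psi(U)=\int_0^U\pi^{-1}(m)\,dm.$$
By (7), $\pi^{-1}(m)=\max\{\frac m{bB},\frac{2m}B-\frac{2d}{25}\}\le\frac{Rm}B$. We claim that some $\theta>0$ and $\lambda_0\in[0,d/3]$ satisfy
$$v_j(o_j-\lambda_0)\le R\,\Gamma_j(\theta)\quad\text{for all }j\in J,\tag{8}$$
$$\Psi(V)+\frac{bB\lambda_0^2}2\le R\Big(\theta V-\frac{B\theta^2}2\Big).\tag{9}$$

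Let $V_0=\frac{2bBd}{25(2b-1)}$ if $b>\frac12$, and $V_0=\infty$ otherwise. Then $\pi^{-1}(m)=\frac m{bB}$ for $m\le V_0$. In both cases below, (8) follows from Lemma B.1.

*Case 1: $V\le V_0$.* Take $\theta=V/(bRB)$ and $\lambda_0=\min\{\kappa\theta,d/3\}$. Here $\Psi(V)=V^2/(2bB)$, so (7) gives
$$R\Big(\theta V-\frac{B\theta^2}2\Big)-\Psi(V)=\frac{B\theta^2}2(bR^2-R)=\frac{bB\kappa^2\theta^2}2\ge\frac{bB\lambda_0^2}2.$$

*Case 2: $V>V_0$.* Take $\theta=V/B$ and $\lambda_0=d/3$. The same difference equals $\int_0^V\big(\frac{Rm}B-\pi^{-1}(m)\big)dm$, whose integrand is nonnegative. Restricting to $[0,V_0]$ and using $R\ge2$ and $2b-1<\frac1{25}$, it is at least
$$\Big(2-\frac1b\Big)\frac{V_0^2}{2B}=\frac{2bBd^2}{625(2b-1)}\ge\frac{2bBd^2}{25}\ge\frac{bB\lambda_0^2}2.$$

**Step 2: Summing over Windows.** Let $T$ be the first $t_k$ by which all requests of $J$ have started. The windows before $T$ are exactly those whose head lies in $J$, and their witnesses lie in $J$ too.

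Let $\Lambda'$ be the total length of the steep windows before $T$. Let $\Lambda$ be the total length of the steep windows after $T$ that have a witness in $J$. All of $J$ finishes by $T+d$, so $\Lambda\le d$. Put
$$\lambda=\lambda_0+\frac\Lambda6,\qquad H=T+\lambda,\qquad e_j=\min\{o_j,\,T-S_j\}.$$

Let $m_j(t)=\mu_j(t-S_j)$ on $[S_j,C_j]$, and $m_j(t)=0$ elsewhere. Then $v_jC_j=\gamma_j+\int t\,m_j(t)\,dt$. Splitting the integral at $T$ gives
$$v_jC_j=\gamma_j+Hv_j-\int_0^T(H-t)m_j(t)\,dt+\int_{e_j}^{o_j}(a-e_j-\lambda)\mu_j(a)\,da.\tag{10}$$

If $j\in A_k$, then $m_j$ has slope 1 on $I_k$. Writing $\bar m_{jk}$ for its average there,
$$\int_{I_k}(H-t)m_j(t)\,dt=\bar m_{jk}\int_{I_k}(H-t)\,dt-\frac{\Delta_k^3}{12}.$$
The windows before $T$ in which $j$ is a witness have total length at most $e_j$. Their cubed lengths therefore sum to at most $e_j^3$.

For $t\in I_k$ with $t\le T$, the hypothesis gives $(u_k+w_k)(H-t)\ge\pi(H-t)$ if the window is flat. If it is steep, the same holds after subtracting $Bd/25$ from the right side. Since $0\le H-t\le H$ on $[0,T]$, we may discard non-witnesses and obtain
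$$\sum_{j\in J}\int_0^T(H-t)m_j(t)\,dt\ \ge\ \int_\lambda^H\pi(r)\,dr-HX-\frac{Bd\Lambda'}{25}-\sum_{j\in J}\frac{e_j^3}{12}.$$

Young's inequality gives $H(V+X)-\int_0^H\pi\le\Psi(V+X)$. Using $\lambda_0\le d/3$, $\Lambda\le d$ and $\frac{5b}{72}<\frac1{25}$, we also have
$$\int_0^\lambda\pi\le\frac{bB\lambda^2}2=\frac{bB\lambda_0^2}2+bB\Lambda\Big(\frac{\lambda_0}6+\frac\Lambda{72}\Big)\le\frac{bB\lambda_0^2}2+\frac{Bd\Lambda}{25}.$$
Summing (10) over $J$ now yields
$$\sum_{j\in J}v_jC_j\le\Psi(V+X)+\frac{bB\lambda_0^2}2+\frac{Bd(\Lambda+\Lambda')}{25}+\sum_{j\in J}G_j,\tag{11}$$
where
$$G_j=\gamma_j+\frac{e_j^3}{12}+\int_{e_j}^{o_j}(a-e_j-\lambda)\mu_j(a)\,da.$$

**Step 3: Slack of a Single Request.** We show that
$$G_j+\frac{v_j\tau_j}6\le R\,\Gamma_j(\theta)\qquad\text{for all }j\in J.\tag{12}$$
Drop the index $j$, and let $Q(e)=\int_e^o\mu\le v$ be the volume left at age $e$.

Counting steep windows before and after $T$ gives $\tau\le e+\min\{\Lambda,o-e\}$. Hence
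$$v(o-\tau)\ge v\,(o-e-\Lambda)^+\ge Q(e)(o-e-\Lambda).$$
Substitute this and $\lambda=\lambda_0+\Lambda/6$ into the left side of (12). The terms in $\Lambda$ cancel, leaving the upper bound
$$f(e):=\gamma+\frac{vo}6+\frac{e^3}{12}+\int_e^o(a-e-\lambda_0)\mu(a)\,da-\frac{(o-e)Q(e)}6.$$

This function is convex on $[0,o]$, because
$$f''(e)=\lambda_0+\frac23\mu(e)+\frac e2+\frac{o-e}6>0.$$
So it suffices to check the endpoints. By (8), $f(0)=v(o-\lambda_0)\le R\Gamma(\theta)$. By (3),
$$f(o)=\gamma+\frac{\sigma o^2+o^3}6\le2\gamma\le R\Gamma(\theta).$$
This proves (12).

**Step 4: Final Approximation Ratio.** Apply (4) with $B\theta/M$ in place of $\theta$. Since $\Gamma_j$ is nonnegative and nonincreasing,
$$\theta V-\frac{B\theta^2}2+\sum_{j\in J}\Gamma_j(\theta)\le\frac MB\sum_{j\in J}v_jC_j^*.$$
The bound on $\pi^{-1}$ gives $\Psi(V+X)-\Psi(V)\le\frac R{2B}\big((V+X)^2-V^2\big)$. Every window counted in $\Lambda+\Lambda'$ has a witness in $J$, and hence has length at most $d$. Combining these facts with (9), (11) and (12), we get
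$$\sum_{j\in J}v_j\Big(C_j+\frac{\tau_j}6\Big)\le\frac{RM}B\sum_{j\in J}v_jC_j^*+\frac R{2B}\big((V+X)^2-V^2\big)+\frac{B\sqrt{2z}}{25}\sum_{\substack{k\text{ steep}\\ \Delta_k\le\sqrt{2z}}}\Delta_k.$$
This also holds trivially when $J(z)$ is empty.

Now integrate against $dz/z^2$ and use (1). On the right, a steep window contributes
$$\frac{B\Delta_k}{25}\int_{\Delta_k^2/2}^\infty\sqrt{2z}\,\frac{dz}{z^2}=\frac{4B}{25}.$$
On the left, it contributes $g_k/6>0.96B/6=4B/25$ to $\sum_j\tau_j/6$. Both terms can therefore be dropped, which leaves
$$\mathrm{TEL(SVF)}\le\frac{RM}B\mathrm{TEL(OPT)}+\frac R{2B}\big(\|V+X\|^2-\|V\|^2\big).$$
Finally, $\|V+X\|\le(1+\delta)\|V\|$, and $\|V\|^2\le2M\,\mathrm{TEL(OPT)}$ by (5). ∎

### B.3 Proof of Theorem 3.2

#### B.3.1 The Bound $2/(1-\alpha)$

Apply Lemma B.2 with $R=2$, $B=(1-\alpha)M$, $w_k=0$ and $\delta=0$. By (6), $y_k>B$. On a flat window, $u_k>B-(1-b)B=bB$. On a steep window, $u_k\ge y_k/2>B/2$. The lemma gives the ratio $2/(1-\alpha)$.

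#### B.3.2 The Bounds for Large Requests

An instance with $\alpha<\frac12$ is also an instance with $\alpha=\frac12$, so assume $\beta:=1-\alpha\le\frac12$. Let $c$ be the claimed bound and put $K=c-1/\beta$. In both cases of the theorem,
$$1\le K\le\frac1\beta,\qquad K^2\ge\frac1{2\beta}.$$
Every window also satisfies $1+1/|A_k|\le c/2$. For $\alpha>\frac12$ this follows from $c\ge4$. For $\alpha=\frac12$ we have $c=3$, and $|A_k|\ge2$ because any two requests fit together.

**Lemma B.3 (Waiting Time of SVF).** *Every request $j$ satisfies $MS_j\le c\big(\sum_{i<j}v_i+v_j/2\big)$.*

*Proof.* Fix a window $k$ with head $h$ and drop the index $k$. The windows with head $h$ are consecutive. Let $\ell$ be the time from the start of the first of them to the start of this one. No request is admitted in between, so $x_i\ge s_i+\ell$ for every witness $i$.

Let $\phi=\min\{\Delta,(\ell+\Delta-Ko_h)^+\}$. This is the length of the part of the window lying beyond the first $Ko_h$ time units of these windows. If $\phi>0$, then $\phi\le\ell-(K-1)\Delta$ because $\Delta\le o_h$. So $K\phi\le\ell$ in all cases.

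By (6),
$$M<s_h+\sum_{i\in A}\Big(x_i+\Delta+\frac\Delta{|A|}\Big)\qquad\text{and}\qquad M<\frac1\beta\sum_{i\in A}(x_i+\Delta).$$
Add these with weights $\Delta-\phi$ and $\phi$. The term of witness $i$ is at most
$$\Delta\Big[\frac{x_i}\beta+\frac{c\Delta}2+\phi\Big(\frac1\beta-\frac c2\Big)\Big].$$
Moreover,
$$\phi\Big(\frac1\beta-\frac c2\Big)\le\frac\phi{2\beta}\le K^2\phi\le K\ell\le K(x_i-s_i).$$
So the term of witness $i$ is at most $\Delta[c(x_i+\Delta/2)-Ks_i]$. It follows that
$$M\Delta\le s_h(\Delta-\phi)+\sum_{i\in A}\int_I\big(c\,\mu_i(t-S_i)-Ks_i\big)\,dt.$$

Sum this over the windows that start before $S_j$. They cover $[0,S_j]$, their heads satisfy $h\le j$, and their witnesses satisfy $i<j$. A head $h$ contributes at most $Ks_ho_h$ in total. The integrands are nonnegative throughout each request's run, so a witness $i$ contributes at most $cv_i-Ks_io_i$. Hence
$$MS_j\le c\sum_{i<j}v_i+Ks_jo_j.$$
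The lemma follows because $K\le c/2$ and $s_jo_j\le v_j$. ∎

By Lemma B.3, (2), (5) and $c\ge3$,
$$\mathrm{TEL(SVF)}\le c\,\frac{\|V\|^2}{2M}+\sum_jo_j\le c\,\mathrm{TEL(OPT)}.$$
This completes the proof of Theorem 3.2. ∎

### B.4 Proof of Theorem 3.3

#### B.4.1 Upper Bound

Raising $\alpha$ to $\alpha_0$ does not change $\rho(\alpha)$, so assume $\alpha\ge\alpha_0>\frac49$. Since $o_j\le\alpha M$, we may also assume $\varepsilon:=\omega/\alpha\le1$. We apply Lemma B.2 with
$$R=\rho(\alpha),\qquad b=1-\alpha,\qquad B=M,\qquad w_k=\frac{g_kq_k}{2\alpha M}.$$

**Step 1: The Window Conditions.** A flat window has $g_k\le2\alpha M$, so (6) gives
$$u_k+w_k\ge M-q_k-\frac{g_k}2+w_k=bM+(\alpha M-q_k)\Big(1-\frac{g_k}{2\alpha M}\Big)\ge bM.$$
A steep window has $w_k\ge q_k$, so $u_k+w_k\ge M-g_k/2\ge M/2$.

**Step 2: The Size of $X$.** Consider a window with $v_{h_k}\le z$, and split $w_k\Delta_k$ equally among its witnesses. By (6), each share is
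$$\frac{q_k\Delta_k^2}{2\alpha M}\le\min\Big\{\frac{\Delta_k^2}2,\ \frac{\Delta_kz}{\alpha M}\Big\}.$$
The windows in which $i$ is a witness have total length at most $o_i\le\omega M$. So its shares sum to at most $\min\{v_i,\varepsilon z\}$, and
$$X(z)\le\sum_{i\in J(z)}\min\{v_i,\varepsilon z\}=\varepsilon V(z)+\varepsilon\int_\varepsilon^1V(rz)\,\frac{dr}{r^2}.$$
The equality holds request by request.

A change of variables shows that $z\mapsto V(rz)$ has norm $\sqrt r\,\|V\|$. Minkowski's inequality then gives
$$\|X\|\le\Big(\varepsilon+\varepsilon\int_\varepsilon^1r^{-3/2}dr\Big)\|V\|\le2\sqrt\varepsilon\,\|V\|\le3\sqrt\omega\,\|V\|.$$
Lemma B.2 with $\delta=3\sqrt\omega$ proves the upper bound.

#### B.4.2 Lower Bound

*Case 1: $\alpha\le\alpha_0$.* Take $n$ identical requests with prompt 1 and output $L$, so each has volume $v=L(L+3)/2$. Let $M=(L+1)v$. For large $L$, the conditions on peaks and outputs hold.

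SVF starts $v$ requests together. They fill the memory in their last step, so nothing else is admitted until they finish. Thus $\mathrm{TEL(SVF)}\ge Ln^2/(2v)$.

Starting $L+1$ requests in every step uses at most $(L+1)v=M$ memory. That schedule has latency at most $\frac{n^2}{2(L+1)}+nL$. As $n\to\infty$, the quotient of the two bounds tends to $2-\frac4{L+3}$. Letting $L\to\infty$ gives $2=\rho(\alpha)$.

*Case 2: $\alpha>\alpha_0$.* Put $\beta=1-\alpha$, $R=\rho(\alpha)$ and $\zeta=\zeta(R)\in(0.9,1]$, so that $\beta R\zeta^2(2-\zeta^2)=1$. Define
$$D=R\zeta^3,\qquad Y=\frac{1-\zeta^2}{\zeta(2-\zeta^2)}\in\Big[0,\frac15\Big).$$
Direct substitution gives
$$\beta D=\zeta-Y\zeta^2,\qquad\frac{\beta D}2+Y=\frac1{2\zeta},\qquad RY\Big(1-\frac{2\zeta^3}3\Big)=Y.\tag{13}$$
For the last identity, either $Y=0$ or $R(1-2\zeta^3/3)=1$.

**Step 1: The Instance.** Let $x$ be a large integer; all asymptotics are as $x\to\infty$. Set
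$$L=x^2,\qquad v=\frac{L(L+3)}2,\qquad M=\Big\lceil\frac v\alpha\Big\rceil,\qquad r=\lceil Dx\rceil.$$
Let $z_i=x(s_0+i)+x(x+1)/2$, where $s_0$ is the largest integer with $z_r+1<v$. Let $N$ be the smallest integer with $Ns_0+z_1\ge M$. Then $z_1\sim v$, $s_0\sim v/x$ and $N\sim\beta Mx/v$. The instance consists of:

- for each round $i=1,\dots,r$, exactly $N$ *narrow* requests with prompt $s_0+i$, output $x$ and volume $z_i$;
- for each round $i$, one *blocker* with prompt $z_i$, output 1 and volume $z_i+1$;
- $n_L=\lfloor2YM/L\rfloor$ *long* requests with prompt 1, output $L$ and volume $v$.

Every peak is at most $v\le\alpha M$, and every output is at most $L=o(M)$. Only identical requests have equal volumes. So SVF takes the rounds in order, each ending with its blocker, and takes the long requests last.

**Step 2: The Latency of SVF.** The narrow requests of round $i$ start no later than blocker $i$ and, for $i>1$, no earlier than blocker $i-1$. By the choice of $N$, blocker $i$ cannot run alongside all of them, so one must finish before it starts.

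By induction, blocker $i$ starts at time at least $ix$, and the narrow requests of round $i$ finish at time at least $ix$. The long requests finish at time at least $rx+L$. Using $L^2/v\to2$ and (13),
$$\frac{\mathrm{TEL(SVF)}}{2M}\ge\frac{Nxr^2/2+n_L(rx+L)}{2M}\ \longrightarrow\ \frac{\beta D^2}2+Y(D+1)=\frac{R\zeta^2}2+Y.$$

**Step 3: A Better Schedule.** Run the blockers one at a time during $[0,r]$, and start all long requests at time $r$. From time $r$ on, also run the narrow requests in consecutive waves of length $x$. As long as enough remain, wave $w$ contains
$$\Big\lfloor\frac{M-n_L(1+\min\{wx,L\})}{s_0+r+x}\Big\rfloor=\Big(1-2Y\min\Big\{\frac wx,1\Big\}+o(1)\Big)\frac{Mx}v$$
requests, where the error is uniform in $w$. This schedule is feasible, because every narrow peak is at most $s_0+r+x$.

There are $Nr\sim\beta DMx^2/v$ narrow requests, and $\int_0^\zeta(1-2Yt)\,dt=\beta D$ by (13). So there are $(\zeta+o(1))x$ waves. Wave $w$ ends at time $r+wx=L(w/x+o(1))$.

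The blockers contribute at most $r^2=o(M)$ to the latency, and the long requests contribute $n_L(r+L)=2M(Y+o(1))$. A Riemann sum over the waves gives
$$\frac{\mathrm{TEL(OPT)}}{2M}\le\int_0^\zeta t(1-2Yt)\,dt+Y+o(1)=\frac{\zeta^2}2+Y\Big(1-\frac{2\zeta^3}3\Big)+o(1).$$
By (13), the limit in Step 2 is exactly $R$ times the limit here. Hence $\mathrm{AR}(\alpha,\omega)\ge R=\rho(\alpha)$ for every $\omega>0$. ∎
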